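# Realizing Guiding Vector Fields and Their Domains of Attraction in Driftless Nonholonomic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a guiding vector field, the domain of attraction of a closed desired path is homeomorphic to $\mathbb R^{n-1}\times\mathbb S^1$. A nonholonomic robot cannot in general move along the integral curves of such a field, so we ask which domains of attraction it can attain. We consider smooth driftless systems with independent, unconstrained inputs that satisfy the Lie algebra rank condition. With three or more inputs, we prove that every nowhere-zero vector field homotopic to an admissible one is conjugate to a closed loop under smooth static feedback, by a diffeomorphism arbitrarily $C^0$-close to the identity. It follows that a locally stabilizable path or compact set has exactly the same possible domains of attraction as it has without the constraint. It also follows that the known homotopy obstruction to stabilizing a compact attractor is the only obstruction. With two inputs the first two statements can fail. For three-state contact systems we identify the domains of attraction of periodic orbits with forward-invariant open sets of one damped oscillator.

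**Index Terms.** Path following, domain of attraction, nonholonomic systems, feedback stabilization.

## I. Introduction

Vector-field guided path following assigns a desired velocity to each configuration of a robot, so that the resulting trajectories approach a given curve and travel along it. The method needs neither a clock nor a memory. Its reach is measured by the domain of attraction of the curve.

Yao, Lin, Anderson and Cao [1] proved that, for a closed path in an $n$-dimensional manifold, this domain is homeomorphic to $\mathbb R^{n-1}\times\mathbb S^1$. More generally, the domain of attraction of a compact asymptotically stable submanifold is diffeomorphic to a tubular neighborhood, by a theorem of Wilson [2] as corrected in [3]. These results limit what any static controller can do. A fully actuated robot attains the limit, because it can execute every vector field. Many vehicles, however, can only move tangentially to a nonintegrable distribution. The question is how much more this constraint costs.

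Several necessary conditions for static stabilization are known, starting with Brockett's [4]. For submanifolds and general compact sets there are Euler characteristic obstructions [5], [6]. Kvalheim [7] obtained a homotopy obstruction and asked for a condition that is also sufficient. On the positive side, the global static path-following results known to us concern particular vehicles and paths, such as a unicycle and a strictly convex curve [8].

General methods for imitating a fully actuated system use resources that a static feedback lacks. Highly oscillatory inputs [9] depend on time, as do the controls that generate arbitrary diffeomorphisms isotopic to the identity [10]. The transverse function method [11] adds controller states.

In this paper we show that, with at least three inputs, these resources are unnecessary. For driftless systems satisfying the Lie algebra rank condition we prove the following.

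1. With at least three inputs, a nowhere-zero vector field can be realized by static feedback, up to a $C^0$-small change of coordinates isotopic to the identity, exactly when it is homotopic to an admissible field (Theorem 1). This always holds for a smooth guiding vector field on the domain of attraction of its closed path.
2. With at least three inputs, the constraint does not restrict the domains of attraction of a locally stabilizable compact set (Theorem 2). Moreover, the condition of [7] is sufficient for stabilizing a compact attractor (Theorem 3).
3. For two-input contact systems with three states, there is a further restriction on the domain of attraction of a periodic orbit, which we determine (Theorem 4).

The main idea is to use progress along an existing flow as a clock. With three inputs, a generic cross-section of the flow is itself a controllable system. The theorem of Agrachev and Caponigro [10] then lets us rearrange all trajectories within a thin layer around the cross-section. A controllability Gramian makes the rearrangement exact, and many such local changes carry out a homotopy. We also use the genericity of controllable linearizations, due to Sontag [12] and Coron [13]. The longer proofs are in the appendix.

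## II. Problem formulation

### A. Preliminaries

Manifolds have no boundary unless stated otherwise, and maps and vector fields are $C^\infty$. We fix an $n$-dimensional Riemannian manifold $\mathcal M$. Two nowhere-zero vector fields are *homotopic* if they are joined by a path of nowhere-zero vector fields. Such a path can be taken smooth.

Let $\mathcal A$ be a compact invariant set that is asymptotically stable for a vector field $F$. Its *domain of attraction* $\mathcal D$ is the open set of points whose trajectories converge to $\mathcal A$. There is a proper smooth function $V:\mathcal D\to[0,\infty)$ with $V^{-1}(0)=\mathcal A$ and $dV(F)<0$ off $\mathcal A$ [14], called a *Lyapunov function*. Following the orbits gives a diffeomorphism
$$\mathcal D\setminus\mathcal A\cong\mathcal S\times(0,\infty),\qquad \mathcal S=V^{-1}(1),\tag{1}$$
whose second coordinate is $V$.

Let $F$ be defined on an open set $\mathcal U\subseteq\mathcal M$. There is a function $\rho>0$ on $\mathcal U$, equal to $1$ near any prescribed compact set, such that $\rho F$ extends smoothly by zero to $\mathcal M$. One takes a compactly supported partition of unity of $\mathcal U$ with rapidly decreasing weights. We call this *slowing down* $F$. It preserves the oriented orbits in $\mathcal U$.

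An *isotopy* starts at the identity. Two compactly supported isotopies with the same endpoint have the same *class* if they are homotopic with fixed endpoints and compact support. Classes form a group, with product given equivalently by composition or concatenation. In an open subset of Euclidean space, sufficiently $C^1$-close isotopies with the same endpoint have the same class, by linear interpolation.

### B. Path following under nonholonomic constraints

In [1], the desired path is a regular level set $\mathcal P=e^{-1}(0)$ of a map $e:\mathcal M\to\mathbb R^{n-1}$, and it is a circle. The guiding vector field is
$$\chi=\bot_e-\sum_{i=1}^{n-1}k_ie_i\operatorname{grad}e_i,\qquad k_i>0,\tag{2}$$
where $\bot_e$ is the generalized cross product of the gradients. The path is an asymptotically stable periodic orbit of (2).

Our robot obeys
$$\dot\xi=\sum_{i=1}^m u_ig_i(\xi),\qquad \xi\in\mathcal M,\quad u\in\mathbb R^m.\tag{3}$$
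Put $\Delta=\operatorname{span}\{g_1,\dots,g_m\}$. A vector field is *admissible* if it takes values in $\Delta$.

**Definition 1.** A nowhere-zero admissible field $F$ is *regular at* $\xi$ if the vectors $\operatorname{ad}_F^jg_i(\xi)$, for $j\ge0$ and $1\le i\le m$, span $T_\xi\mathcal M$. It is *regular* if this holds everywhere.

This is the Kalman condition for the linearization along a trajectory. It depends only on $\Delta$ and on the infinite jet of $F$ at $\xi$. It is unchanged when $F$ is multiplied by a positive function. On a compact set it persists under $C^\infty$-small admissible perturbations.

### C. Assumptions and problem statement

The following assumption holds throughout.

**Assumption 1.** The fields $g_1,\dots,g_m$ are pointwise linearly independent and *bracket generating*: together with their iterated Lie brackets, they span every tangent space.

Admissible fields are then exactly the closed loops of (3) under smooth static feedback. The next assumption is used only where it is named.

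**Assumption 2.** The desired path $\mathcal P$ is an asymptotically stable periodic orbit of an admissible field defined near $\mathcal P$.

This local condition is necessary for exact path following. By periodic linear feedback, it holds if $\mathcal P$ is tangent to $\Delta$ and the linearization of (3) along $\mathcal P$ is controllable.

The problem is to determine which flows can be realized by admissible fields, and which open sets occur as their domains of attraction.

## III. Characterization of the attainable domains of attraction

The argument for $m\ge3$ has three stages. The first (Lemmas 1–3) produces cross-sections on which points can be rearranged at will. The second (Proposition 1 and Theorem 1) realizes a prescribed flow, first in a box and then globally. The third (Lemma 4 and Theorems 2 and 3) applies this to attractors. A final subsection treats two inputs.

### A. Controllable cross-sections

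A *ball* in $\mathcal M$ means an open coordinate ball whose closure is compact and lies in its chart. The first lemma is a version of the results of [12], [13].

**Lemma 1.** Let $F$ be admissible and nowhere zero, and let $\mathcal W$ be a locally finite union of balls. There is an admissible $F'$ that is regular on $\mathcal W$, agrees with $F$ to infinite order off $\mathcal W$, and is joined to $F$ by a segment of nowhere-zero fields. If the union is finite, $F'$ can be taken arbitrarily $C^\infty$-close to $F$.

A *regular box* is a set $\mathcal B=\mathcal O\times(-1,1)$, with $\mathcal O\subset\mathbb R^{n-1}$ an open ball and coordinates $(w,t)$, carrying a distribution $\Delta$ as in Assumption 1 for which $\partial_t$ is admissible and regular. Then $\Delta$ has a frame $\partial_t,X_1,\dots,X_{m-1}$ with $X_i(w,t)\in\mathbb R^{n-1}$. Regularity says that, at every point,
$$\operatorname{span}\{\partial_t^jX_i(w,t): j\ge0,\ 1\le i<m\}=\mathbb R^{n-1}.\tag{4}$$

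**Lemma 2.** In a regular box with $m\ge3$, for every $\delta\in(0,1)$ there is $f:\mathcal O\to(-\delta,\delta)$ such that the fields $X_i(w,f(w))$ are bracket generating on $\mathcal O$.

Both lemmas are proved in Appendix A. Lemma 2 says that the robot remains controllable when confined to the cross-section $t=f(w)$. It is the only place where $m\ge3$ is used. For $m=2$, a cross-section carries only a line field.

**Lemma 3.** Let $Y_1,\dots,Y_r$ be bracket generating on an open set $\mathcal O\subseteq\mathbb R^d$. Every class of compactly supported isotopies of $\mathcal O$ contains the flow of a field $\sum_iu_i(w,s)Y_i(w)$, with the $u_i$ compactly supported in $\mathcal O\times(0,1)$.

This is essentially the theorem of [10]. Appendix B follows their argument while keeping track of supports and classes.

### B. Realization of vector fields by static feedback

**Proposition 1.** Let $\mathcal B$ be a regular box with $m\ge3$. Let $Z=\partial_t+z(w,t)$, where $z:\mathcal B\to\mathbb R^{n-1}$ has compact support. Then there is a compactly supported isotopy of $\mathcal B$ whose endpoint $\psi$ makes $\psi_*Z$ admissible and regular.

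The proof is in Appendix C. The proposition places no bound on $z$, and the resulting field is again regular. It can therefore be applied repeatedly, however much the earlier steps have distorted the distribution.

**Theorem 1 (Realization).** Suppose $m\ge3$. Let $\chi$ be a nowhere-zero vector field on $\mathcal M$, and let $\epsilon:\mathcal M\to(0,\infty)$ be continuous. The following are equivalent.

1. The field $\chi$ is homotopic to a nowhere-zero admissible field.
2. There is a diffeomorphism $\Phi$ of $\mathcal M$, isotopic to the identity, such that $\Phi_*\chi$ is admissible and $\operatorname{dist}(\Phi(\xi),\xi)<\epsilon(\xi)$ for all $\xi$.

Suppose in addition that, on a neighborhood of a closed set $\mathcal C$, the field $\chi$ is admissible and regular and the homotopy is stationary. Then $\Phi$ can be taken to be the identity near $\mathcal C$.

The proof is in Appendix D. If $\xi(t)$ is a trajectory of $\chi$, then $\Phi(\xi(t))$ is a trajectory of the closed loop $\Phi_*\chi$. Thus one static feedback shadows all trajectories of $\chi$, with the same timing, for as long as they exist.

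**Corollary 1.** Suppose $m\ge3$. Let $\chi$ be the field (2), and let $\mathcal D$ be the domain of attraction of $\mathcal P$. For every continuous $\epsilon:\mathcal D\to(0,\infty)$, some diffeomorphism of $\mathcal D$ within $\epsilon$ of the identity conjugates $\chi$ to an admissible field.

*Proof.* The field $\chi$ has no zeros in $\mathcal D$. By [1], $\mathcal D$ has the homotopy type of a circle. Since $n\ge3$, the sphere $\mathbb S^{n-1}$ is simply connected, so $\chi$ is homotopic to $g_1$ on $\mathcal D$. Apply Theorem 1 on $\mathcal D$. ∎

Here $\mathcal P$ need not be tangent to $\Delta$, and the robot follows the nearby path $\Phi(\mathcal P)$. We next keep the target fixed.

### C. Domain of attraction of the desired path

**Lemma 4.** Suppose a compact set $\mathcal A\subseteq\mathcal M$ is asymptotically stable for two vector fields, each defined on an open neighborhood of $\mathcal A$. Then their domains of attraction are related by a diffeomorphism that is the identity near $\mathcal A$.

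This is the uniqueness of open regular neighborhoods [15], and it underlies the theorem of [2], [3]. A short proof is in Appendix E.

**Theorem 2.** Suppose $m\ge3$. Let the compact set $\mathcal A$ be asymptotically stable for an admissible field $F_0$ defined near $\mathcal A$. For an open set $\mathcal U\supseteq\mathcal A$, the following are equivalent.

1. Some vector field on $\mathcal U$, not necessarily admissible, makes $\mathcal A$ asymptotically stable with domain of attraction $\mathcal U$.
2. Some admissible field on $\mathcal M$ equals $F_0$ near $\mathcal A$ and gives $\mathcal A$ the domain of attraction $\mathcal U$.

If $\mathcal A$ is a submanifold, these hold exactly when $(\mathcal U,\mathcal A)$ is diffeomorphic to the normal bundle of $\mathcal A$ with its zero section.

*Proof.* Clearly 2 implies 1. Assume 1. Transporting $F_0$ by Lemma 4 gives a field $\chi$ on $\mathcal U$ that equals $F_0$ near $\mathcal A$ and has domain of attraction $\mathcal U$. Scale a Lyapunov function $V$ so that $\chi=F_0$ on $\{V\le5\}$. By Lemma 1, a small admissible perturbation in $\{1/2<V<4\}$ makes $\chi$ regular on $\{1\le V\le3\}$ and keeps $dV(\chi)<0$ off $\mathcal A$.

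In the coordinates $(y,v)$ of (1), identify the pair of bundles $(T\mathcal M,\Delta)$ with the pullback of its restriction to $\mathcal S$. Choose $\kappa:(0,\infty)\to(0,4]$ with $\kappa(v)=v$ for $v\le3$. Then
$$\chi_s(y,v)=\chi\big(y,\,sv+(1-s)\kappa(v)\big)$$
is a homotopy from an admissible field to $\chi$, and it is stationary where $V\le3$.

Apply Theorem 1 on $\{V>1\}$ with $\mathcal C=\{1<V\le2\}$, and extend $\Phi$ by the identity to $\mathcal U$. The field $\Phi_*\chi$ is admissible, equals $F_0$ near $\mathcal A$, and has the proper Lyapunov function $V\circ\Phi^{-1}$. After slowing it down, every point outside $\mathcal U$ is an equilibrium. This proves 2.

For a submanifold, the inward radial field on the normal bundle attracts every point. Transporting it to $\mathcal U$ gives 1. Conversely, given 1, apply Lemma 4 to the radial field on a tubular neighborhood. ∎

A circle in an orientable manifold has trivial normal bundle. We therefore obtain a nonholonomic converse to the theorem of [1].

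**Corollary 2.** Suppose $m\ge3$, $\mathcal M$ is orientable, and Assumption 2 holds. An open set $\mathcal U\supseteq\mathcal P$ is the domain of attraction of the asymptotically stable periodic orbit $\mathcal P$ under some smooth static feedback if and only if
$$(\mathcal U,\mathcal P)\ \text{is diffeomorphic to}\ (\mathbb R^{n-1}\times\mathbb S^1,\{0\}\times\mathbb S^1).$$

**Example 1.** Suppose $m=2$, $n\ge3$ and $\mathcal M=\mathbb R^{n-1}\times\mathbb S^1$. Let $\mathcal P$ satisfy Assumption 2 and generate $\pi_1(\mathcal M)$. Add a controller state $\dot\eta=u_0$. The extended system has three inputs and satisfies Assumption 1. Taking $u_0=-\eta$ gives Assumption 2 for $\mathcal P\times\{0\}$.

Homotopic embedded circles are ambient isotopic in dimension at least four. Corollary 2 therefore gives global path following with no singular points. In contrast with the unbounded virtual coordinate of [16], the added state converges to zero.

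We now drop the hypothesis that a local stabilizer exists. The goal here is convergence to a set, with no prescribed motion on it.

**Theorem 3.** Suppose $m\ge3$. Let the compact set $\mathcal A$ be asymptotically stable for an arbitrary vector field $\chi$, with domain of attraction $\mathcal U$. Some smooth static feedback makes $\mathcal A$ asymptotically stable if and only if $\chi$ is homotopic on $\mathcal U\setminus\mathcal A$ to a nowhere-zero admissible field. In that case the domain of attraction can be taken to be $\mathcal U$.

*Proof.* Necessity is due to Kvalheim. By [7, Theorem 1], two fields for which $\mathcal A$ is asymptotically stable are homotopic on $\mathcal W\setminus\mathcal A$ for some neighborhood $\mathcal W$. By (1), an admissible field and a homotopy on a small level set extend to $\mathcal U\setminus\mathcal A$.

For sufficiency, let $V$ be a Lyapunov function for $\chi$. Apply Theorem 1 on $\mathcal U\setminus\mathcal A$, with $\epsilon$ so small that $V/2\le V\circ\Phi\le2V$. Slow down $\Phi_*\chi$, so that it extends by zero to $\mathcal A$ and to $\mathcal M\setminus\mathcal U$. The function $V\circ\Phi^{-1}$, extended by zero to $\mathcal A$, is continuous and proper on $\mathcal U$. It decreases strictly along every orbit in $\mathcal U\setminus\mathcal A$. Hence $\mathcal A$ is asymptotically stable with domain of attraction $\mathcal U$. ∎

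**Corollary 3.** Let $\mathcal M=\mathbb R^n$ and $3\le m<n$. A compact connected submanifold $\mathcal K$ of codimension at least two can be made asymptotically stable by smooth static feedback if and only if its Euler characteristic is zero.

*Proof.* Let $\chi$ be the inward radial field on a tubular neighborhood. The boundary $\mathcal S$ of a smaller closed tube is connected. By the Poincaré–Hopf theorem, the degree of $\chi/\|\chi\|:\mathcal S\to\mathbb S^{n-1}$ is, up to sign, the Euler characteristic of $\mathcal K$.

Complete the $g_i$ to a frame on $\mathbb R^n$. This frame is homotopic to a constant one, so it can be used to compute degrees up to sign. In it, a normalized admissible field takes values in $\mathbb S^{m-1}$ and has degree zero. Conversely, by Hopf's theorem, a field of degree zero on $\mathcal S$ is homotopic to $g_1$. Apply Theorem 3. ∎

The necessity in Corollary 3 is known [5], [6]. The sufficiency needs no relation between $\mathcal K$ and $\Delta$.

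### D. Systems with two inputs

On $\mathcal J=\mathbb S^1\times\mathbb R^2$, with coordinates $(\theta,z,p)$, put
$$\Delta_0=\ker(dz-p\,d\theta),\qquad F_{\mathcal J}=\partial_\theta+p\,\partial_z-(z+p)\,\partial_p.$$
This is the oscillator $z''+z'+z=0$. The field $F_{\mathcal J}$ is tangent to $\Delta_0$, and $\mathcal P_0=\{z=p=0\}$ is a globally asymptotically stable periodic orbit.

**Theorem 4.** Let $n=3$ and $m=2$, with $g_1,g_2,[g_1,g_2]$ everywhere independent. Let $\mathcal P$ be an embedded circle tangent to $\Delta$. For an open set $\mathcal U\supseteq\mathcal P$, the following are equivalent.

1. Under some smooth static feedback, $\mathcal P$ is an asymptotically stable periodic orbit with domain of attraction $\mathcal U$.
2. There is an open embedding $\mathcal U\to\mathcal J$ that carries $\Delta$ to $\Delta_0$ and $\mathcal P$ onto $\mathcal P_0$, and whose image is forward invariant under $F_{\mathcal J}$.

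The proof is in Appendix F. In particular, such a system has chained-form coordinates on the whole domain of attraction.

**Counterexample 1.** Modify $\Delta_0$ by a full Lutz twist in a ball disjoint from $\mathcal P_0$ [17]. The result $\Delta$ is an overtwisted contact structure on $\mathcal J$. It has a global frame, being an oriented plane bundle over a space homotopy equivalent to a circle.

The path $\mathcal P_0$ satisfies Assumption 2, and $(\mathcal J,\mathcal P_0)$ has the topology required in Corollary 2. However, $\Delta_0$ is tight [17], so $(\mathcal J,\Delta)$ does not embed in $(\mathcal J,\Delta_0)$. By Theorem 4, no admissible field has a globally asymptotically stable periodic orbit. Thus Theorem 2 fails for $m=2$. So does Theorem 1, since $F_{\mathcal J}$ is homotopic to $g_1$.

## IV. Conclusion and future work

For driftless bracket-generating systems with at least three independent inputs, homotopy is the only obstruction to realizing a nowhere-zero vector field by static feedback up to isotopy. A locally stabilizable path therefore has the same possible domains of attraction as it has for a fully actuated robot. For three-state contact systems, the distribution imposes a further restriction, described by Theorem 4.

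We have not settled the case of two inputs and four or more states without an added controller state. Our construction also gives no useful bounds on the derivatives of the feedback, and it requires inputs of both signs. Quantitative versions and systems with drift remain to be studied.

## Appendix

### A. Proofs of Lemmas 1 and 2

We use a form of the infinite-codimension argument from singularity theory.

**Lemma 5.** Let $\mathcal X\subseteq\mathbb R^d$ and $\mathcal Y\subseteq\mathbb R^k$ be open. Consider countably many smooth functions $P$, each defined on a finite jet space $J^q(\mathcal X,\mathcal Y)$ and polynomial in the derivatives of positive order. Call a germ *good* if some $P$ is nonzero on its jet. Suppose that, at every point of a set $\mathcal X_0\subseteq\mathcal X$, every finite jet is the jet of a good germ. Then the maps that are good at all points of $\mathcal X_0$ are dense in $C^\infty(\mathcal X,\mathcal Y)$.

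*Proof.* Let $a$ be the infinite jet of a germ that is not good, at a point of $\mathcal X_0$. Given $q$, choose $P$, of some order $q'>q$, that is nonzero at a jet agreeing with $a$ to order $q$. Freeze the base point and the coordinates of order at most $q$. Then $P$ is a nonzero polynomial in the remaining coordinates, and it vanishes at $a$. Hence some partial derivative $R$ of $P$, possibly $P$ itself, vanishes at $a$ and has nonzero derivative there in a coordinate of order in $(q,q']$.

Repeat with $q'$ in place of $q$. We obtain functions $R_0,\dots,R_d$ that vanish at $a$. Their differentials at $a$ are independent, since each involves a coordinate on which its predecessors do not depend. Thus a truncation of $a$ lies in
$$\{R_0=\dots=R_d=0,\quad dR_0\wedge\dots\wedge dR_d\ne0\},$$
a submanifold of codimension $d+1$ in a finite jet space. Only countably many submanifolds arise in this way. By Thom's transversality theorem, the jets of a residual set of maps miss all of them. ∎

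*Proof of Lemma 1.* Fix $\xi$. For an open-loop control $v(t)$ with flow $\Psi_v^t$, put
$$b_i^v(t)=(d\Psi_v^t)_\xi^{-1}\,g_i(\Psi_v^t(\xi)).$$
Call $v$ *full* if the Taylor coefficients of the $b_i^v$ at $t=0$ span $T_\xi\mathcal M$. This condition is open in $v$ and in the $g_i$.

**Step 1 (A full control exists).** In privileged coordinates at $\xi$, with dilations $\delta_\tau$, the fields $\tau\delta_\tau^*g_i$ converge in $C^\infty_{\rm loc}$ as $\tau\to0$ to complete, polynomial, bracket-generating fields $\hat g_i$ [18]. By the usual proof of Chow's theorem, some map
$$(t_1,\dots,t_n)\mapsto e^{t_n\hat g_{i_n}}\circ\dots\circ e^{t_1\hat g_{i_1}}(0)$$
has full rank somewhere. So the endpoint map of the $\hat g_i$ on $L^2([0,1],\mathbb R^m)$ has a regular point.

Regular points form an open set, so some polynomial control $v$ is one. The corresponding $b_i^v$ are analytic and their values span $\mathbb R^n$. Hence $v$ is full for the $\hat g_i$. By openness, $v^*=\tau v$ is full for the $g_i$ when $\tau$ is small.

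**Step 2 (Every finite jet of a control extends to a full control).** Fix $q$ and a control $v^0$. The control
$$\tilde v(s)=(q+2)s^{q+1}v^*(s^{q+2})$$
is full, because $b_i^{\tilde v}(s)=b_i^{v^*}(s^{q+2})$. Put $v(t)=v^0(t)+\tau^{-1}\tilde v(t/\tau)$. Then $v=v^0+O(t^{q+1})$. In the time $s=t/\tau$, this control becomes $\tau v^0(\tau s)+\tilde v(s)$. It is therefore full for small $\tau$.

**Step 3 (Pass to feedback).** Let $u^0$ be a feedback germ with $u^0(\xi)\ne0$, and let $v^0$ be its value along its trajectory from $\xi$. Take $v$ as in Step 2, with trajectory $\gamma$. Since $\dot\gamma(0)\neq0$, there is a function $T$ near $\xi$ with $T(\gamma(t))=t$. The feedback
$$u=u^0+(v-u^0\circ\gamma)\circ T$$
has the same $q$-jet as $u^0$ and satisfies $u\circ\gamma=v$.

Suppose $\sum u_ig_i$ were not regular at $\xi$. Then its adjoint equation along $\gamma$,
$$\dot\lambda=-\lambda\sum_iv_i\,Dg_i-\sum_i(\lambda g_i)\,Du_i,$$
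would have a nonzero solution for which every $\lambda g_i$ is flat at $t=0$. The last sum would be flat, so $\lambda$ would agree to infinite order with a solution of the open-loop adjoint equation. Then $\lambda(0)$ would annihilate all Taylor coefficients of the $b_i^v$, contradicting fullness. So every finite jet of a nonzero feedback is the jet of a regular germ.

**Step 4 (Perturb).** For one ball, take a function $\rho$ that is positive on the ball and vanishes to infinite order elsewhere. Consider $F+\rho\sum\tilde u_ig_i$, with $\tilde u$ valued in a small neighborhood of $0$. Apply Lemma 5 to $\tilde u$, taking for the functions $P$ the determinants of the vectors in Definition 1. By Step 3, its hypothesis holds where $\rho>0$.

Thus an arbitrarily small perturbation makes $F$ regular on the ball and changes no jet elsewhere. Treat the balls successively, keeping the total perturbation pointwise smaller than $\|F\|$. ∎

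*Proof of Lemma 2.* Apply Lemma 5 to $f$, using the determinants of iterated brackets of the fields $X_i(w,f(w))$. Given a germ $f^0$, at $w=0$ say, and an integer $q$, we must find a good germ with the same $q$-jet.

**Step 1 (Rescale).** Let $\varphi$ be a polynomial vanishing to order at least $q+1$ at $0$, and put $f(w)=f^0(w)+\varphi(w/\tau)$ near $0$. In the coordinate $w'=w/\tau$, the fields multiplied by $\tau$ are
$$X_i\big(\tau w',\,f^0(\tau w')+\varphi(w')\big).$$
As $\tau\to0$, they converge smoothly near $0$ to $c_i(\varphi(w'))$, where $c_i(s)=X_i(0,f^0(0)+s)$. It suffices to make these limit fields bracket generating at $0$.

**Step 2 (Choose $\varphi$).** Take linear coordinates $w'=(y,z)\in\mathbb R^{m-1}\times\mathbb R^{n-m}$ with $c_i(0)=\partial_{y_i}$. After an $s$-dependent change of frame,
$$c_i(s)=\partial_{y_i}+b_i(s)\cdot\partial_z,\qquad b_i(0)=0.$$
By (4), the Taylor coefficients of the $b_i'$ span $\mathbb R^{n-m}$. Since $m\ge3$, we may take $\varphi=(y_1y_2)^{q+1}$. Writing $\varphi_i=\partial\varphi/\partial y_i$, the bracket of the $i$th and $j$th limit fields is
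$$\big(\varphi_i\,b_j'(\varphi)-\varphi_j\,b_i'(\varphi)\big)\cdot\partial_z.$$
Further brackets with the limit fields differentiate this coefficient in $y$.

If the fields were not bracket generating at $0$, some covector $\lambda\ne0$ would annihilate the Taylor series of all these coefficients. Write $(\lambda b_i'(s))_i=s^a(\nu+O(s))$ with $\nu\ne0$. Comparing homogeneous terms of lowest degree gives
$$\varphi^a(\varphi_i\nu_j-\varphi_j\nu_i)=0\qquad\text{for all }i,j.$$
Thus $\nabla\varphi$ would be everywhere parallel to $\nu$. This is false, since its direction is that of $(y_2,y_1,0,\dots,0)$ where $y_1y_2\neq0$. ∎

### B. Proof of Lemma 3

Call the flows in the statement *controlled*. By concatenation and time reversal, their classes form a subgroup $\mathcal H$. Let $\mathcal G$ be the group of their endpoints.

**Step 1 (Local frames).** At each point, the vectors $g_*Y_i$ with $g\in\mathcal G$ span $\mathbb R^d$. Indeed, their span contains the pushforwards of the $Y_i$ by short compositions of local flows of the $Y_j$. Differentiating in the flow times produces all iterated brackets.

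Every point therefore has a neighborhood with a frame $Z_1,\dots,Z_d$ of fields of this form. If $Z_j=g_*Y_i$, the flow of a compactly supported field $a(w,s)Z_j$ is conjugate by $g$ to a controlled flow, up to reparametrization. Its class lies in $\mathcal H$.

**Step 2 (Small diffeomorphisms).** Let $h$ be $C^1$-close to the identity and supported in a fixed compact subset of such a neighborhood. By the inverse function theorem,
$$h(w)=e^{a_d(w)Z_d}\circ\dots\circ e^{a_1(w)Z_1}(w),$$
where each flow runs for the time $a_j(w)$. The $a_j$ are smooth, $C^1$-small, and zero off the support of $h$.

Turn on these times one after another. All intermediate maps are $C^1$-close to the identity, so they are diffeomorphisms. During the $j$th stage their velocity is a multiple of $Z_j$. By Step 1, the class of a small isotopy ending at $h$ lies in $\mathcal H$.

**Step 3 (Fragmentation).** Cover the support of a given isotopy by finitely many such neighborhoods, with a subordinate partition of unity $\rho_l$. Cut the isotopy into short pieces, with endpoints $\mathrm{id}+v$. Put $h_l=\mathrm{id}+(\rho_1+\dots+\rho_l)v$. Each $h_{l-1}^{-1}\circ h_l$ is supported in $\operatorname{supp}\rho_l$, and Step 2 applies to it if the pieces are short enough. The product of these classes is the class of the piece, since all isotopies involved are $C^1$-small. Hence the given class lies in $\mathcal H$. ∎

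### C. Proof of Proposition 1

A field $\partial_t+z$ with $z$ compactly supported defines an isotopy $H_t$ of $\mathcal O$, by solving $\dot w=z(w,t)$. We call its endpoint the *holonomy*. Suppose two such fields have isotopies $H_t$ and $H_t'$ with the same holonomy and class. Then
$$\psi(w,t)=\big(H_t'\circ H_t^{-1}(w),\,t\big)$$
has compact support and carries the first field to the second. A null-homotopy of the loop $H'_t\circ H_t^{-1}$ gives a compactly supported isotopy from the identity to $\psi$.

It therefore suffices to construct a regular admissible field with the holonomy $h$ and the class of $Z$. Choose open balls $\mathcal O'\Subset\mathcal O''\Subset\mathcal O$ with $\operatorname{supp}z\subset\mathcal O'\times(-1,1)$.

**Step 1 (Straighten a controllable cross-section).** Let $\rho$ have compact support in $\mathcal B$ and equal $1$ near $\overline{\mathcal O'}\times\{0\}$. For a sufficiently small $f$ from Lemma 2, the map
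$$\sigma(w,t)=(w,\,t+\rho(w,t)f(w))$$
is the endpoint of a compactly supported isotopy, obtained by scaling $f$. The distribution $\sigma^*\Delta$ is spanned by $\partial_t$ and the $X_i\circ\sigma$, and it again defines a regular box. If $\psi$ works for $\sigma^*\Delta$, then $\sigma\circ\psi$ works for $\Delta$. We may thus assume that the $X_i(\cdot,0)$ are bracket generating on $\mathcal O'$.

**Step 2 (Realize small holonomies exactly).** Fix a nonzero function $\beta\ge0$ with compact support in $(1/2,1)$. For $w\in\mathcal O$ and small $\lambda\in\mathbb R^{n-1}$, solve
$$\dot y=\beta(t)\sum_i\langle\lambda,X_i(w,t)\rangle\,X_i(y,t),\qquad y(1/2)=w.\tag{5}$$
Let $E(w,\lambda)$ be the final value. Then $E(w,0)=w$, and
$$\partial_\lambda E(w,0)=\int\beta(t)\sum_iX_i(w,t)X_i(w,t)^\top dt$$
is positive definite by (4).

Let $k$ be a diffeomorphism supported in $\overline{\mathcal O''}$ and $C^\infty$-close to the identity. The implicit function theorem gives a smooth $\lambda(w)$ with $E(w,\lambda(w))=k(w)$. It vanishes where $k(w)=w$, and it tends to zero in $C^\infty$ as $k$ tends to the identity.

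With this choice, the solutions $y_t(w)$ of (5) are $C^\infty$-close to the identity as maps of $w$. They therefore form an isotopy. By (5), its generator $z_k$ is a combination of the $X_i$. So $\partial_t+z_k$ is admissible and has holonomy $k$. Moreover, $z_k$ is $C^\infty$-small and supported in $\overline{\mathcal O''}\times\operatorname{supp}\beta$. Hence $\partial_t+z_k$ is regular when $k$ is close enough to the identity. This required closeness is fixed before the next step.

**Step 3 (Realize $h$ approximately).** By Lemma 3, the class of $Z$ contains the flow $G_s$ of a field $\sum u_i(w,s)X_i(w,0)$, with the $u_i$ compactly supported in $\mathcal O'\times(0,1)$. For $0<\tau<1/4$, put
$$Z_\tau=\partial_t+\tau^{-1}\sum_iu_i(w,t/\tau)\,X_i(w,t).$$
This field is admissible. In the time $s=t/\tau$, its isotopy is generated by $\sum u_i(w,s)X_i(w,\tau s)$. It therefore converges to $G_s$ in $C^\infty$ as $\tau\to0$.

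Fix a small $\tau$. Cover $\overline{\mathcal O'}\times[0,1/4]$ by finitely many balls with closures in $\mathcal O''\times(-1/2,1/2)$. Outside these balls $Z_\tau$ is already regular. By Lemma 1, an arbitrarily small perturbation makes it regular everywhere. Divide by the $t$-component, and call the resulting field $\tilde Z$. Its holonomy $\tilde h$ can be made as close to $h$ as we wish.

**Step 4 (Correct the error).** Apply Step 2 to $k=h\circ\tilde h^{-1}$. The fields $z_k$ and $\tilde Z-\partial_t$ are supported in disjoint time intervals. So $\tilde Z+z_k$ is admissible and regular, with holonomy $k\circ\tilde h=h$. Its isotopy is $C^1$-close to a reparametrization of $G_s$ and has the same endpoint. It therefore has the class of $Z$. ∎

### D. Proof of Theorem 1

If 2 holds, pushing $\chi$ forward along the isotopy proves 1.

For the converse, say that a field is *fitted* to a distribution if it is admissible and regular for it. Thus $\psi_*Y$ is fitted to $\Delta'$ exactly when $Y$ is fitted to $\psi^*\Delta'$. In Steps 1 and 2, $\Delta'$ is any distribution of rank $m$ satisfying Assumption 1.

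**Step 1 (A change in one ball).** Work in a chart, with Euclidean balls $B(p,r)$. Let $Y$ be fitted to $\Delta'$, and let $Y'=Y$ outside $B(p,r)$. Suppose that on $B(p,6r)$ both fields are nonzero and make an angle less than $\pi/4$ with one fixed vector.

Choose orthonormal coordinates $(x',x_n)$ centered at $p$, with that vector along the $x_n$-axis. Flow the disc $\{|x'|<3r,\ x_n=0\}$ along $Y/dx_n(Y)$ for times $|t|<2r$. The resulting set lies in $B(p,6r)$ and contains $\overline{B(p,r)}$. After rescaling $t$, it is a regular box in which $Y'$ is a positive multiple of a field $Z$ as in Proposition 1.

We obtain an isotopy, compactly supported in $B(p,6r)$, whose endpoint $\psi$ makes $Y'$ fitted to $\psi^*\Delta'$.

**Step 2 (A homotopy in one chart).** Let $Y_s$ be a homotopy that is stationary outside a compact subset $\mathcal Q$ of a chart, with $Y_0$ fitted to $\Delta'$. We claim that $Y_1$ is fitted to $\psi^*\Delta'$, where $\psi$ is the endpoint of an arbitrarily $C^0$-small isotopy supported in the chart.

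By uniform continuity, there are an integer $N$ and $r_0>0$ such that the closed $7r_0$-neighborhood of $\mathcal Q$ lies in the chart, and the angle between $Y_s(p)$ and $Y_{s'}(x)$ is less than $\pi/4$ whenever
$$\operatorname{dist}(p,\mathcal Q)\le r_0,\qquad |x-p|\le6r_0,\qquad |s-s'|\le1/N.$$

For $r<r_0$, consider the points $p$ of the lattice $(r/\sqrt n)\mathbb Z^n$ within distance $r$ of $\mathcal Q$. The balls $B(p,r)$ cover $\mathcal Q$. Choose functions $\beta_p\ge0$ supported in them, with $\sum\beta_p\le1$ everywhere and equality on $\mathcal Q$. Color the lattice points by the residues of their integer coordinates modulo $13n$. Balls $B(p,6r)$ of the same color are disjoint.

To pass from $Y_{l/N}$ to $Y_{(l+1)/N}$, use fields of the form $Y_{s(x)}(x)$. Start with $s\equiv l/N$, and add the functions $\beta_p/N$ to $s$ one at a time, color by color. Step 1 applies to each addition, with the current pullback of $\Delta'$.

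For each $l$, the isotopies of one color together move points by less than $12r$. The total displacement is thus less than $12rN(13n)^n$. Since $N$ does not depend on $r$, the claim follows.

**Step 3 (Globalization).** We may assume that $\mathcal M$ is connected and, after enlarging the metric, complete. Let $\chi_s$ be the given homotopy, with $\chi_0$ admissible and $\chi_1=\chi$. The points where $\chi_0$ is not regular form a closed set disjoint from $\mathcal C$, where $\mathcal C=\emptyset$ if no set is prescribed. By Lemma 1, we may assume that $\chi_0$ is regular, with the homotopy still stationary on an open neighborhood $\mathcal N$ of $\mathcal C$.

Cover $\mathcal M\setminus\mathcal N$ by a locally finite sequence of precompact charts $\mathcal W_j$ whose closures miss $\mathcal C$. Choose $\rho_j\ge0$ compactly supported in $\mathcal W_j$, with $\sum\rho_j\le1$ and equality off $\mathcal N$. Put $\chi^0=\chi_0$ and
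$$\chi^j(\xi)=\chi_{\rho_1(\xi)+\dots+\rho_j(\xi)}(\xi).$$

Step 2 gives, inductively, isotopies $\psi_j^s$ supported in $\mathcal W_j$ such that $\chi^j$ is fitted to $\Phi_j^*\Delta$, where $\Phi_j=\psi_1^1\circ\dots\circ\psi_j^1$. Choose each so small that it moves points by less than $2^{-j}$ and
$$\operatorname{dist}(\Phi_j(\xi),\Phi_{j-1}(\xi))<2^{-j}\epsilon(\xi).$$

By local finiteness, the compositions $\psi_1^s\circ\dots\circ\psi_j^s$ are eventually independent of $j$ on each compact set. Their limit $\Phi^s$ is smooth in $(s,\xi)$ and is an injective local diffeomorphism for each $s$. It moves points by at most $1$, so it is proper and hence onto.

The map $\Phi=\Phi^1$ satisfies the required distance bound and is the identity near $\mathcal C$. Near each point, $\chi=\chi^j$ and $\Phi=\Phi_j$ for large $j$. Therefore $\Phi_*\chi$ is admissible. ∎

### E. Proof of Lemma 4

Let $\mathcal D,\mathcal D'$ be the two domains, with Lyapunov functions $V,V'$. Reparametrizing the second factor in (1) maps $\mathcal D$ diffeomorphically onto a small set $\{V<c\}$. This gives an open embedding $\iota:\mathcal D\to\mathcal D'$ that is the identity near $\mathcal A$.

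Given compact sets $\mathcal Q\subset\mathcal D$ and $\mathcal Q'\subset\mathcal D'$, we change $\iota$ off $\mathcal Q$ so that its image contains $\mathcal Q'$. Choose $a>0$ with $\{V'\le2a\}\subset\iota(\mathcal D)$. By (1) for $\mathcal D$, there is a diffeomorphism $\kappa$, compactly supported in $\iota(\mathcal D)$, that maps $\iota(\mathcal Q)$ into $\{V'\le a\}$. By (1) for $\mathcal D'$, there is a diffeomorphism $\kappa'$ that fixes $\{V'\le a\}$ pointwise and maps $\kappa(\mathcal Q')$ into $\{V'\le2a\}$.

Then $\vartheta=\kappa^{-1}\circ\kappa'\circ\kappa$ fixes $\iota(\mathcal Q)$ pointwise and maps $\mathcal Q'$ into $\iota(\mathcal D)$. Replace $\iota$ by $\vartheta^{-1}\circ\iota$.

Repeat this along exhaustions of both domains by compact neighborhoods of $\mathcal A$. At each stage, enlarge $\mathcal Q$ to contain its predecessor and the preimage of the previous $\mathcal Q'$. The embeddings stabilize on compact sets, and their limit is the required diffeomorphism. ∎

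### F. Proof of Theorem 4

If 2 holds, pull back $F_{\mathcal J}$ and slow it down to obtain 1.

For the converse, note that $\Delta$ is a contact structure. Curves tangent to it are called *Legendrian*. We use four known facts.

- **(a)** The curve $\mathcal P$ has a closed neighborhood $\mathcal N\subset\mathcal U$ contactomorphic to $\{z^2+p^2\le1\}\subset\mathcal J$, with $\mathcal P$ corresponding to $\mathcal P_0$. Its boundary is convex, with two longitudinal dividing curves [17]. Its interior is contactomorphic to $\mathcal J$, preserving $\mathcal P_0$, since these are the spaces of cooriented contact elements of an open disc and of the plane.
- **(b)** Two tight contact structures on a solid torus that agree near such a boundary are isotopic relative to a neighborhood of the boundary [19, Theorem 2.3].
- **(c)** A Legendrian knot in $\mathcal J$ that is smoothly isotopic to $\mathcal P_0$ has Thurston–Bennequin number $\mathrm{tb}\le0$. If $\mathrm{tb}=0$, it is Legendrian isotopic to $\mathcal P_0$ [20, Theorem 3.3].
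- **(d)** A $\pi_1$-injective embedded torus in $\mathbb T^2\times\mathbb R$ is isotopic to $\mathbb T^2\times\{0\}$ [21].

Let $F$ be the closed loop in 1. By Lemma 4, $(\mathcal U,\mathcal P)$ is an open solid torus with its core.

**Step 1 (Develop the flow).** We use the classical developing map of Cartan prolongation; compare [22]. Let $\pi:\mathcal U\setminus\mathcal P\to\mathcal S$ be the projection along orbits in (1). The closed surface $\mathcal S$ is homotopy equivalent to $\mathcal U\setminus\mathcal P$, so it is a torus.

In flow-box coordinates,
$$\Delta=\operatorname{span}\{\partial_t,\ \cos a\,\partial_{w_1}+\sin a\,\partial_{w_2}\},\qquad a=a(w,t),$$
and the contact condition is $\partial_ta\ne0$. Orient $\mathcal S$ so that this rotation is positive, and orient $\Delta/\mathbb RF$ using the frame $g_1,g_2$. The map $\xi\mapsto d\pi(\Delta_\xi)$ takes values in the bundle of oriented tangent lines of $\mathcal S$. It reads $(w,t)\mapsto(w,a)$, so it is a local contactomorphism to the tautological contact structure on that bundle.

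Its restriction to the level set $\mathcal S$ is a section $\sigma$. Let $\hat{\mathcal S}\cong\mathcal S\times\mathbb R$ be the fiberwise universal cover to which $\sigma$ lifts. It depends only on the homotopy class of $\sigma$. The developing map lifts to $\hat{\mathcal S}$ and is strictly increasing along each orbit. It is therefore a contact embedding of $\mathcal U\setminus\mathcal P$.

For $F_{\mathcal J}$, denote the corresponding objects by $\mathcal S_0,\sigma_0,\hat{\mathcal S}_0$. The oscillator has nonreal eigenvalues, so the developed direction rotates without bound in both time directions. Hence $\mathcal J\setminus\mathcal P_0\to\hat{\mathcal S}_0$ is onto.

**Step 2 (Match the tori).** Identify $\mathcal S$ with an oriented flat torus. The class of $\sigma$ is determined by its winding homomorphism $\omega:H_1(\mathcal S)\to\mathbb Z$, measured relative to constant fields. Let $c$ be the positively oriented boundary of a small disc transverse to $\mathcal P$, and put $\mu=[\pi\circ c]$.

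By stability, forward orbits from the disc stay in a region where the angular coordinate along $\mathcal P$ increases strictly. A lift of the disc to the universal cover of $\mathcal U$ therefore meets each orbit at most once. It follows that $\pi\circ c$ lifts to an embedded essential circle in a cylinder covering $\mathcal S$. Its tangent has winding number zero. The direction field cut out by $\Delta$ extends over the disc, so it winds $-1$ times relative to the tangent of $c$. Thus $\omega(\mu)=-1$.

There is consequently a positive basis $(\mu,\lambda)$ of $H_1(\mathcal S)$ with $\omega(\lambda)=0$. The same holds for $\mathcal S_0$. The linear diffeomorphism matching these bases carries $\sigma$ to the class of $\sigma_0$. Its derivative lifts to a contactomorphism $\hat{\mathcal S}\to\hat{\mathcal S}_0$. We obtain a contact embedding
$$E:\mathcal U\setminus\mathcal P\to\mathcal J\setminus\mathcal P_0.$$
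It preserves meridians, induces a diffeomorphism of orbit spaces, and maps each orbit increasingly onto an interval of an orbit.

**Step 3 (Fill in the path).** By (d), the torus $E(\partial\mathcal N)$ bounds a solid torus $\mathcal N'\subset\mathcal J$ with core $\mathcal P_0$. On each nonperiodic orbit of $F_{\mathcal J}$, the image of $E$ is an interval containing all intersections with $\partial\mathcal N'$. After its last such intersection the orbit lies inside $\mathcal N'$, and before its first it lies outside. By connectedness, $E$ maps $\mathcal N\setminus\mathcal P$ into $\mathcal N'$ and $\mathcal U\setminus\mathcal N$ into its complement. It also follows that
$$\mathcal N'\cup E(\mathcal U\setminus\mathcal N)=\mathcal N'\cup E(\mathcal U\setminus\mathcal P)$$
is forward invariant.

Since $E$ preserves meridians, its germ along $\partial\mathcal N$ extends to a diffeomorphism $\mathcal N\to\mathcal N'$. Both solid tori are tight, so by (b) the extension can be chosen to be a contactomorphism. Together with $E$ outside $\mathcal N$, it gives a contact embedding $E':\mathcal U\to\mathcal J$ with forward-invariant image.

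**Step 4 (Position the path).** Both $\mathcal P$ and $\mathcal P_1=E'^{-1}(\mathcal P_0)$ are Legendrian cores of $\mathcal N$. The difference of their contact framings can be computed in $\operatorname{int}\mathcal N\cong\mathcal J$ or after applying $E'$. Hence
$$\mathrm{tb}_{\mathcal N}(\mathcal P_1)=-\,\mathrm{tb}_{\mathcal J}(E'(\mathcal P)).$$
By (c), both Thurston–Bennequin numbers are nonpositive, so both vanish. By (c) again, $\mathcal P$ is Legendrian isotopic to $\mathcal P_1$ in $\operatorname{int}\mathcal N$. Extend this isotopy to a compactly supported contact isotopy [17], and precompose $E'$ with its endpoint. The image is unchanged, and $\mathcal P$ is mapped onto $\mathcal P_0$. ∎

## References

[1] W. Yao, B. Lin, B. D. O. Anderson, and M. Cao, "The domain of attraction of the desired path in vector-field guided path following," arXiv:2301.12213, 2023.

[2] F. W. Wilson, "The structure of the level surfaces of a Lyapunov function," *J. Differential Equations*, vol. 3, 1967.

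[3] B. Lin, W. Yao, and M. Cao, "On Wilson's theorem about domains of attraction and tubular neighborhoods," *Systems Control Lett.*, vol. 167, 2022.

[4] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*, Birkhäuser, 1983.

[5] A.-R. Mansouri, "Local asymptotic feedback stabilization to a submanifold: Topological conditions," *Systems Control Lett.*, vol. 56, 2007.

[6] M. D. Kvalheim and D. E. Koditschek, "Necessary conditions for feedback stabilization and safety," *J. Geom. Mech.*, vol. 14, 2022; arXiv:2106.00215.

[7] M. D. Kvalheim, "Obstructions to asymptotic stabilization," *SIAM J. Control Optim.*, vol. 61, 2023; arXiv:2205.07840.

[8] M. I. El-Hawwary and M. Maggiore, "Case studies on passivity-based stabilization of closed sets," *Int. J. Control*, vol. 84, pp. 336–350, 2011.

[9] H. J. Sussmann and W. Liu, "Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories," in *Proc. IEEE Conf. Decision and Control*, 1991.

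[10] A. A. Agrachev and M. Caponigro, "Controllability on the group of diffeomorphisms," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 26, 2009.

[11] P. Morin and C. Samson, "Practical stabilization of driftless systems on Lie groups: The transverse function approach," *IEEE Trans. Automat. Control*, vol. 48, 2003.

[12] E. D. Sontag, "Universal nonsingular controls," *Systems Control Lett.*, vol. 19, 1992.

[13] J.-M. Coron, "Linearized control systems and applications to smooth stabilization," *SIAM J. Control Optim.*, vol. 32, 1994.

[14] F. W. Wilson, "Smoothing derivatives of functions and applications," *Trans. Amer. Math. Soc.*, vol. 139, 1969.

[15] L. C. Siebenmann, "Regular (or canonical) open neighborhoods," *General Topology Appl.*, vol. 3, 1973.

[16] W. Yao, H. G. de Marina, B. Lin, and M. Cao, "Singularity-free guiding vector field for robot navigation," *IEEE Trans. Robotics*, vol. 37, 2021.

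[17] H. Geiges, *An Introduction to Contact Topology*, Cambridge Univ. Press, 2008.

[18] A. Bellaïche, "The tangent space in sub-Riemannian geometry," in *Sub-Riemannian Geometry*, Birkhäuser, 1996.

[19] K. Honda, "On the classification of tight contact structures I," *Geom. Topol.*, vol. 4, pp. 309–368, 2000.

[20] F. Ding and H. Geiges, "Legendrian knots and links classified by classical invariants," *Commun. Contemp. Math.*, vol. 9, pp. 135–162, 2007.

[21] F. Waldhausen, "On irreducible 3-manifolds which are sufficiently large," *Ann. of Math.*, vol. 87, 1968.

[22] R. Montgomery, "Engel deformations and contact structures," in *Northern California Symplectic Geometry Seminar*, Amer. Math. Soc., 1999.
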